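\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\calX}{{\cal X}}
\newcommand{\calY}{{\cal Y}}
\newcommand{\calC}{{\cal C}}
\newcommand{\tX}{\tilde{X}}
\newcommand{\tY}{\tilde{Y}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\ba}{\mathbf{a}}

\begin{document}
\title{With Noisy Side Information, Polynomial--Time Wyner--Ziv Codes Cannot Attain Lempel--Ziv Redundancy Unless the Randomized Exponential Time Hypothesis Fails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how closely a computationally efficient Wyner--Ziv code can approach the best $M$--state encoder--decoder pair on every individual sequence of length $n$. The distortion is Hamming, and the side information comes from a fixed, known memoryless channel with rational transition probabilities. Such channels fall into two classes. If any two rows of the channel are equal or have disjoint supports, a randomized polynomial--time code has redundancy $O((\log M+\log\log n)/\log n)$, the order familiar from the Lempel--Ziv algorithm. Our main result concerns every other channel, including the binary symmetric and erasure channels. Assuming the randomized gap exponential time hypothesis, for $2^{C(\log\log n)^2}\le M\le n$, every code that runs in time $n^a$ has redundancy at least
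\[
\frac{c}{\log^2(2a\log n/\log M)}
\]
for infinitely many $n$. The dependence on $\log n/\log M$ is thus exponentially worse, and no polynomial--time code is universal against $n^\theta$ states, for any $\theta>0$. The ordinary randomized exponential time hypothesis already gives a lower bound of order $(\log\log n)^{-2}$. The proof shows that every noisy channel can impose a two--player game on the decoder.
\end{abstract}

\section{Introduction}

The theory of universal coding of individual sequences, founded by Ziv and Lempel \cite{Ziv78},\cite{ZL78}, compares a single code with the best finite--state machine (FSM) for the sequence at hand. Much of its influence comes from the fact that the universal code is efficient. On a sequence of length $n$, the Lempel--Ziv (LZ) algorithm comes within $O((\log M+\log\log n)/\log n)$ bits per symbol of every $M$--state encoder.

Merhav and Ziv \cite{MZ06} extended this theory to Wyner--Ziv (W--Z) coding \cite{WZ76}, where the compression is lossy and the decoder sees the sequence through a known discrete memoryless channel (DMC). They gave two universal schemes. The first uses the best block code of length $\ell$, and loses $O((\log M)/\ell)$. With $\ell$ proportional to $\log n$, it has the redundancy of the LZ algorithm. The second tries all $M$--state machines. Its redundancy is at most a polynomial in $M$ divided by $n$, so it remains universal when $M$ grows as a suitable power of $n$. Both schemes rest on a search. Merhav and Ziv point out that in the first one the cost of the search depends on $\ell$ alone. There are, however, doubly exponentially many decoders of length $\ell$. This leaves the question of whether W--Z coding has a true counterpart of the LZ algorithm, with the same redundancy and a polynomial running time.

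We answer this question for Hamming distortion and every DMC with rational entries, under a standard worst--case complexity assumption. Call a channel \emph{noisy} if two of its rows are different and have intersecting supports. If the channel is not noisy, the answer is positive, by a short argument from known tools (Theorem \ref{direct}).

Our main result (Theorem \ref{converse}) is that the answer is negative for every noisy channel. Let $2^{C(\log\log n)^2}\le M\le n$. Under the randomized exponential time hypothesis (ETH), every polynomial--time code has redundancy at least of order $(\log\log n)^{-2}$, infinitely often. Under the gap version of the hypothesis, the lower bound for running time $n^a$ is of order $1/\log^2(2a\log n/\log M)$. For $M=n^\theta$ with $\theta$ small, and $a$ fixed, the comparison is as follows.
\begin{center}
\begin{tabular}{ll}
unlimited time, any channel \cite{MZ06} & $n^{-\Omega(1)}$\\
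polynomial time, channel not noisy & $O(\theta)$\\
polynomial time, noisy channel, under Gap--ETH & $\Omega(1/\log^2(1/\theta))$
\end{tabular}
\end{center}
We do not prove a matching upper bound for noisy channels.

Earlier work on the complexity of W--Z coding is mostly constructive. Examples are polar codes for known memoryless sources \cite{KU10}, the denoising--based universal scheme of \cite{JVW10}, and on--line schemes for individual sequences that compete with simple classes of codes \cite{RM11}. The closest negative results are of two kinds. First, hidden Markov models are hard to predict or compress under average--case assumptions \cite{SKLV18},\cite{GNS19},\cite{HJW24}. There the obstacle is learning the source, and over a fixed alphabet the loss cannot exceed the LZ redundancy. Second, optimal zero--error codes with side information \cite{KTRR03} and capacity regions of multiple access channels \cite{LALS20} are NP--hard to compute when the alphabets and the channel are part of the input. Here the channel is fixed, and may be a binary symmetric channel. We know of no earlier lower bound that separates efficient W--Z coding over a fixed channel from the LZ redundancy.

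The proof borrows several ideas. Two--player games were embedded in a communication problem in \cite{LALS20}. Randomized proofs whose local views can be sampled without a witness come from \cite{DFKNS92}, and their use for covering problems is due to Feige and Kilian \cite{FK98}. We use Raz's parallel repetition theorem \cite{Raz98}. We also turn the Gaussian fluctuations of the channel noise into an all--or--nothing event that the sender cannot foresee. This idea appears in cryptography in \cite{AIKNPPR21}, and we implement it by wiretap coding and resolvability \cite{Wyner75},\cite{HV93}. What is new is a source in which these ingredients force any good decoder to play the game, and whose blocks are much shorter than the description of the game.

The paper is organized as follows. Section 2 defines the problem and the assumptions. Section 3 states the direct and converse theorems and reduces the latter to a statement about block sources. Section 4 proves that statement. Two coding lemmas are proved in the Appendix.

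\section{Notation and Problem Formulation}

Capital letters denote random variables, and $x^n=(x_1,\ldots,x_n)$. Logarithms are to base 2, $h_2$ is the binary entropy function, and $\rho(\cdot,\cdot)$ is the Hamming distance between two strings. The source and reproduction alphabet is a finite set $\calX$. The side information $Y^n$ is the output of a DMC $W$, with finite output alphabet $\calY$ and rational entries, fed by $x^n$. We write $W_x$ for the row $W(\cdot|x)$. The distortion of a code on $x^n$ is $\frac1nE\rho(x^n,\hat X^n)$.

We use the finite--state model of \cite{MZ06}. The encoder and the decoder operate according to
\begin{align*}
u_i&=f(s_i,x_i), & s_{i+1}&=g(s_i,x_i),\\
\hat x_{i-d}&=f'(s'_i,u_i,y_i), & s'_{i+1}&=g'(s'_i,u_i,y_i),
\end{align*}
where $u_i$ is a possibly empty binary string from a prefix code determined by the decoder's state, and $d$ is the delay. A pair $(R,\Delta)$ is \emph{$M$--achievable} for $x^n$ if some encoder and decoder with at most $M$ states each, and with $d\le\log M$, use at most $nR$ bits and have distortion at most $\Delta$. A fixed--rate block code of length $\ell$ fits this model with delay $\ell$ and $2^{O(\ell)}$ states. Each machine stores the current block, and the decoder also stores the reproduction of the previous one.

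Let $M_n$ be computable in time polynomial in $n$. A \emph{universal code with running time $n^a$}, $a\ge1$, is a pair of algorithms, each running in time $O(n^a)$. Both receive $n$, $R$ and $\Delta$, the last two being multiples of $1/n$, and they may share random bits. The encoder maps $x^n$ to a binary string. The decoder maps this string and $Y^n$ to $\hat X^n$. The code has \emph{redundancy} $\epsilon_n$ if, whenever $(R,\Delta)$ is $M_n$--achievable for $x^n$, the string has at most $n(R+\epsilon_n)$ bits and the distortion is at most $\Delta+\epsilon_n$.

Our assumptions refer to randomized algorithms with bounded error. ETH \cite{IPZ01} states that 3--SAT requires time exponential in the number of variables. Gap--ETH \cite{Dinur16},\cite{MR17} states the same for distinguishing satisfiable formulas from those in which every assignment violates some fixed fraction of the clauses. We use them through the following problem, which has constant parameters $D\ge2$ and $\gamma>0$. The input is a graph with $N$ vertices, all of degree between 1 and $D$. It is promised to be either 3--colorable or \emph{far}, meaning that every 3--coloring leaves at least a fraction $\gamma$ of the edges monochromatic. The task is to decide which. The following facts are standard.
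\begin{itemize}
\item Under Gap--ETH, for some $D,\gamma$ and $\kappa>0$, the problem cannot be solved in time $O(2^{\kappa N})$. This follows from the linear--size reductions of \cite{PY91},\cite{BOT02}.
\item Under ETH, for some $D,\gamma$ and $\kappa>0$, it cannot be solved in time $O(2^{N/\log^\kappa N})$. This uses, in addition, sparsification \cite{IPZ01} and the quasi--linear PCP theorem \cite{Dinur07}.
\end{itemize}

\section{Noise Slows Down Efficient Universal Codes}

We begin with the easy side of the dichotomy. It includes lossy coding without side information.

\begin{theorem}[Direct Theorem]
\label{direct}
If $W$ is not noisy, there is a polynomial--time universal code with redundancy $O((\log M_n+\log\log n)/\log n)$.
\end{theorem}

\noindent{\it Proof.}
We may assume that $|\calX|\ge2$, $M_n\le n$, $R\le\log|\calX|$ and $\Delta\le1$. Let $\ell=\lfloor\log n/(4\log|\calX|)\rfloor$, and ignore the last incomplete $\ell$--block. Let $X^\ell$ have the empirical distribution of the blocks, and let $Y^\ell$ be its channel output. If $(R,\Delta)$ is $M_n$--achievable, Theorem 1 of \cite{MZ06} provides a variable $U$, with $U\to X^\ell\to Y^\ell$, and a function $\hat X^\ell$ of $(U,Y^\ell)$, such that
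\[
H(U)\le\ell R+2\log M_n+o(1),\qquad E\rho(X^\ell,\hat X^\ell)\le\ell\Delta+\log M_n+o(1).
\]
Let $Z^\ell$ list the rows of $W$ selected by $X^\ell$, with equal rows identified. Since $W$ is not noisy, $Z^\ell$ is a function of $Y^\ell$, and $X^\ell\to Z^\ell\to Y^\ell$. Hence $I(X^\ell;\hat X^\ell|Z^\ell)\le H(U)$.

The encoder minimizes this conditional information over test channels, subject to distortion at most $\ell\Delta+\log M_n+1$. This is a convex program with at most $\sqrt n$ variables. It can be solved in polynomial time, to within an additive 1 in the objective and in the constraint, with entries of $O(\log n)$ bits. The resulting law of $\hat X^\ell$ given $Z^\ell$ is sent in a header of $O(\sqrt n\log n)$ bits.

The test channel is then simulated on each block by the rejection sampler of \cite{HJMR10}. From a shared i.i.d.\ sequence with law $P'$, this sampler selects a term with law $P$, whose index $i$ satisfies $E\log i\le D(P\|P')+O(1)$. If $i$ would exceed $|\calX|^\ell$, the block itself is sent. The descriptions have independent lengths, bounded by $O(\ell)$, with average mean at most $I(X^\ell;\hat X^\ell|Z^\ell)+O(\log\ell)$. By Hoeffding's inequality, their total exceeds its mean by more than $n/\ell$ bits with probability $o(1/n)$. In that event the encoder sends nothing. $\Box$

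\medskip
The proof depends on the encoder knowing all that the side information reveals. Our main result says that without this knowledge the conclusion fails.

\begin{theorem}[Converse Theorem]
\label{converse}
Let $W$ be noisy. Under either assumption below, there are constants $C,c>0$ such that the following holds for every $a\ge1$, every $M_n$ with $2^{C(\log\log n)^2}\le M_n\le n$ for large $n$, and every universal code with running time $n^a$ and redundancy $\epsilon_n$.
\begin{itemize}
\item[(i)] Under Gap--ETH, for infinitely many $n$,
\[
\epsilon_n\ge\frac{c}{\log^2(2a\log n/\log M_n)}.
\]
\item[(ii)] Under ETH, for infinitely many $n$,
\[
\epsilon_n\ge\frac{c}{\log^2(a\log n\cdot\log\log n/\log M_n)}.
\]
In particular, $\epsilon_n$ is not $o((\log\log n)^{-2})$.
\end{itemize}
\end{theorem}

Part (ii) rules out the redundancy of Theorem \ref{direct} for all $M_n$ in this range with $\log M_n=o(\log n/(\log\log n)^2)$. Part (i) shows that the positive critical exponent of \cite{MZ06} drops to zero when the code is required to be efficient.

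\begin{corollary}
Let $W$ be noisy, let $M_n=\lfloor n^\theta\rfloor$ with $\theta\in(0,1]$ rational, and assume Gap--ETH. Then no polynomial--time universal code has vanishing redundancy. More precisely, running time $n^a$ and $\limsup\epsilon_n\le\epsilon$ require $a\ge\theta\,2^{\sqrt{c/\epsilon}-1}$.
\end{corollary}

Theorem \ref{converse} follows from the next statement, which needs no complexity assumption.

\begin{theorem}
\label{reduction}
Fix a noisy $W$, and fix $D$ and $\gamma$. There are constants $C_1\ge2$ and $c_1>0$ with the following property. Let $G$ be a graph with $N$ vertices and degrees between 1 and $D$, let $B$ be an integer with $1\le B\le N/C_1$, and put $\delta=c_1/\log^2(N/B)$. Then there are a length $\ell\le C_1B\log^2(N/B)$, numbers $R_0,\Delta_0\le C_1$, and a distribution $P$ on $\calX^\ell$, such that:
\begin{itemize}
\item[(a)] If $G$ is 3--colorable, some fixed--rate W--Z block code of length $\ell$ and rate $R_0$ has expected distortion at most $\Delta_0$ under $P$.
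\item[(b)] If $G$ is far, then for every $\nu\ge1$, every W--Z code for $\nu$ independent blocks from $P$ with at most $2^{\nu\ell(R_0+\delta)}$ messages has expected distortion at least $\Delta_0+\delta$.
\end{itemize}
In time $2^{O(\ell)}N^{O(1)}$, a randomized algorithm computes $\ell,R_0,\Delta_0$ and, with probability at least $0.9$, a sampler for such a $P$. The sampler has the same bound on its expected running time.
\end{theorem}

\noindent{\it Proof of Theorem \ref{converse}.}
Suppose that the bound in (i) fails for all large $n$. We solve the coloring problem for a graph with a large number $N$ of vertices. Put $n=2^{\lfloor\kappa N/(C_2a)\rfloor}$ and
\[
t=\max\{t_0,N/\log M_n\},\qquad B=\lceil N/t^2\rceil,
\]
where $C_2$ and $t_0$ are large constants. Then $B\le N/C_1$ and $N/B\le t^2$. If $N\ge t^2$, then
\[
\ell\le\frac{8C_1N\log^2t}{t^2}\le\frac{8C_1\log^2t}{t}\,\log M_n .
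\]
Otherwise $B=1$, and $\ell\le C_1\log^2N\le4C_1(\log\log n)^2$. So, if $t_0$ and $C$ are large enough, every block code of length $\ell$ is an admissible $M_n$--state pair. Also, $t\le C_3a\log n/\log M_n$ for a constant $C_3$. Hence $\epsilon_n\le\delta/4$ if $c$ is small enough.

Form $X^n$ from $\nu=\lfloor n/\ell\rfloor$ independent blocks with law $P$, followed by fixed padding. Let $R$ and $\Delta$ be $R_0$ and $\Delta_0+\delta/8$, rounded up to multiples of $1/n$. Run the universal encoder, truncate its output to $n(R+\delta/4)$ bits, simulate the channel, run the decoder, and record the distortion. Note that $\ell\le\log n$ and $1/\delta=O((\log\log n)^2)$.

If $G$ is 3--colorable, then by (a) and Chebyshev's inequality, $(R,\Delta)$ is $M_n$--achievable for $X^n$ except with probability $O(\ell/(n\delta^2))=o(\delta)$. The recorded distortion therefore has mean at most $\Delta_0+\delta/2$.

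If $G$ is far, the truncated encoder has at most $2^{n(R+\delta/4)+1}\le2^{\nu\ell(R_0+\delta)}$ messages. Apply (b) for each value of the random bits and of the side information on the padding. The mean is then at least $(1-\ell/n)(\Delta_0+\delta)\ge\Delta_0+3\delta/4$.

Thus $O(\delta^{-2})$ independent trials separate the two cases with bounded error. The total time is $n^{O(a)}$, which is $O(2^{\kappa N})$ if $C_2$ is large. This contradicts Gap--ETH.

For (ii), take $n=2^{\lfloor N/(C_2a\log^\kappa N)\rfloor}$ instead. Then $t\le C_3a\log n\,(\log\log n)^\kappa/\log M_n$, and the same argument applies. $\Box$

\medskip
\noindent{\bf Discussion.} We add three remarks.
\begin{itemize}
\item[1.] The obstacle is the design of the code, and not the estimation of the source. The blocks are short enough for their law to be estimated from $x^n$, and the proof is unchanged if the code is handed a sampler for $P$.
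\item[2.] In the construction, $R_0$ is of the same order as $\delta$. The loss therefore occurs at a low rate, where it is a constant fraction of that rate.
\item[3.] For $M_n=n^{o(1)}$ our lower bounds tend to zero. They limit the speed of convergence, but do not decide whether some polynomial--time code has vanishing redundancy for all such $M_n$. We also do not know whether the exponent 2 of the logarithm is the best possible.
\end{itemize}

\section{From Graphs to Source Blocks}

This section proves Theorem \ref{reduction}. The source uses only two letters, called 0 and 1, whose rows are different and have intersecting supports.

The plan is as follows. A block contains the questions and answers of many rounds of a two--player game. The channel reveals a random half of the questions, and the decoder lowers its distortion by learning their answers. The encoder does not know which half is revealed. A single message must therefore work both for a given half and for its complement, and these two runs of the decoder act as the two players. We first describe the game and two coding devices, then the source, and then prove (a) and (b).

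\subsection{The game}

Introduce variables $s_v,s'_v$ for every vertex $v$, and $t_e,z_e,z'_e$ for every edge $e$, all with values in $\mathbb Z_3$. Each edge $e=(u,v)$, in a fixed orientation, has three \emph{clauses}:
\[
[\,t_e\ne0,\ z_e=t_e(s_u-s_v)\,],\qquad [\,t_e\ne0,\ z'_e=t_e(s'_u-s'_v)\,],\qquad [\,z_e\ne z'_e\,].
\]
They have 18, 18 and 6 solutions, respectively.

Let $\mu$ be the law of $(Q,Q')$, where $Q$ is a uniformly random clause and $Q'$ is a uniformly random variable of $Q$. In the game, player 1 receives $Q$ and player 2 receives $Q'$. They win if player 1 names a solution of $Q$ and player 2 names the value of $Q'$ in that solution.

An \emph{item} consists of two \emph{questions} $(Q,Q')\sim\mu$ and their \emph{answers}, which are a uniformly random solution $A$ of $Q$ and its value at $Q'$. Items can be sampled without knowing a coloring. Put
\[
h_0=H(A|Q,Q')=(2\log18+\log6)/3<4.
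\]

Suppose that $\chi$ is a proper coloring with values in $\mathbb Z_3$. Draw all $s_v\in\mathbb Z_3$ and $t_e\in\{\pm1\}$ independently and uniformly, put $s'_v=s_v+\chi(v)$, and define $z_e,z'_e$ by the first two clauses. Call the result a \emph{random proof}. Its restriction to any clause is a uniformly random solution. This is clear for the first two clauses. For the third, $z_e$ is uniform given $t_e$, and $z'_e-z_e=t_e(\chi(u)-\chi(v))$ is uniform on $\{\pm1\}$. Moreover, clauses that belong to vertex--disjoint edges have independent restrictions.

\begin{lemma}
\label{game}
There are $\sigma,\Lambda>0$, depending only on $\gamma$, such that the following holds if $G$ is far. Let $j$ independent rounds be played in parallel, with arbitrary and possibly randomized strategies. Then the number $F$ of lost rounds satisfies $E\,2^{-\Lambda F}\le2^{-\sigma j}$.
\end{lemma}

\noindent{\it Proof.}
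If an assignment satisfies the three clauses of an edge, the coloring $v\mapsto s'_v-s_v$ is proper on that edge. So every assignment violates at least a fraction $\gamma/3$ of the clauses. A clause has at most four variables, so one round is won with probability at most $1-\gamma/12$.

By the parallel repetition theorem \cite{Raz98},\cite{Holenstein09}, any $i$ specified rounds are all won with probability at most $2^{-\sigma_0i}$. Here $\sigma_0>0$ depends only on this bound for one round and on the number of possible answers. Summing over the set of lost rounds gives $E\,2^{-\Lambda F}\le(2^{-\Lambda}+2^{-\sigma_0})^j$. Choose $\Lambda$ so that the base is less than 1. $\Box$

\subsection{Switches and targets}

A \emph{switch} carries a string, called its payload. The channel delivers the payload with probability about $1/2$ and otherwise hides it. The encoder cannot tell which of the two happens.

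\begin{lemma}
\label{switch}
For every small $\eta>0$ there are $p>0$ and $C_\eta$ such that, for every $b\ge1$, there is a random map from payloads $w\in\{0,1\}^b$ to inputs $X\in\{0,1\}^m$, where $b^2\le m\le C_\eta b^2$, with the following properties. Here $Y$ is the channel output.
\begin{itemize}
\item[(S1)] There is a function $\psi$ such that, for every $w$,
\[
\Pr\{\psi(Y)=w\}\ge\tfrac12-\eta,\qquad\Pr\{\psi(Y)\notin\{w,\perp\}\}\le\eta .
\]
\item[(S2)] Variables $Y^0,Y^1$ can be generated along with $X$ so that, for an independent fair bit $\omega$, the law of $Y^\omega$ given $(w,X)$ is $W^m(\cdot|X)$. Moreover, $I(w;Y^0)\le1$ for every distribution of $w$.
\item[(S3)] There is a function $g$ such that $\beta=E\rho(X,g(Y))$ does not depend on $w$. For each $w$, the law of $X$ is at most $1/p$ times an input law under which
\[
E\big[2^{\rho(X,g(y))-\rho(X,\hat x)}\,\big|\,Y=y\big]\le1\quad\mbox{for all } y,\hat x .
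\]
\end{itemize}
In time $2^{O(m)}$ one can compute $\beta$ and, with probability at least $0.9$, construct such a map.
\end{lemma}

Property (S3) will imply that one message bit saves at most one error inside the switches. Message bits are worth much more in a \emph{target}. This is a uniformly random $\tX\in\{0,1\}^k$, with channel output $\tY$, most of whose syndrome is placed in a switch. Let $\rho_0$ be the least error probability in guessing a fair input bit from its channel output.

\begin{lemma}
\label{target}
There is $\delta_0>0$, depending only on $W$, such that for every small $\eta>0$ and all large $k$, with $r=\lfloor\eta^2k\rfloor$, there are binary matrices $H_1,H_2$ with $k$ columns, $H_2$ having $5r$ rows, such that:
\begin{itemize}
\item[(T1)] $\tX$ can be recovered from $(\tY,H_1\tX,H_2\tX)$ with error probability at most $\eta$.
\item[(T2)] Distinct words with the same $H_1$--syndrome are at distance more than $\delta_0k$.
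\item[(T3)] If $\ba\in\{0,1\}^{5r}$ is independent of $(\tX,\tY)$, then $I(\ba;\tY,H_1\tX,H_2\tX\oplus\ba)\le2\eta r$.
\end{itemize}
\end{lemma}

\subsection{The source}

We fix a small rational $\eta$, then a large $k$, and then a large $C_1$. All three depend only on $W,D,\gamma$. The constants in $O(\eta)$ below depend only on $W,D,\gamma$ as well. Let $r,H_1,H_2$ be as in Lemma \ref{target}, and put
\[
J=\lceil1/\eta\rceil,\qquad L=\left\lfloor\frac{rBJ}{10D^2}\right\rfloor .
\]
There are at most $4DN$ possible questions, counting both clauses and variables. Divide them into $B$ \emph{buckets} of at most $5DN/B$ questions each. The \emph{address} of a question is its rank within its bucket. A block consists of $BJ$ \emph{cells}, $J$ for each bucket, and is generated as follows.
\begin{enumerate}
\item Draw $L$ independent items. Send each of the $2L$ questions, independently, to a uniformly random cell of its bucket. Each cell lists its questions in the order of the items, with the clause of an item before its variable. It keeps the first $r$ and drops the rest.
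\item For each cell, let $\ba\in\{0,1\}^{5r}$ list the answers to its kept questions, with five bits per answer and zeros as padding. Draw a fresh target $\tX$, and form the payload
\begin{equation}
\label{payload}
w=\big(\mbox{addresses of the kept questions},\ H_1\tX,\ H_2\tX\oplus\ba\big),
\end{equation}
where unused places in the list of addresses are marked blank.
\item The cell consists of a switch carrying $w$, generated with fresh randomness, followed by $\tX$.
\end{enumerate}
This defines $P$. The position of a cell identifies its bucket, so the payload needs only $b=\Theta(\log(N/B))$ bits, even though a full question has about $\log N$ bits. Thus $m=\Theta(\log^2(N/B))$, and $\ell=BJ(m+k)$ satisfies the required bound. The claim on running time follows from Lemma \ref{switch}. Define
\[
R_0=\frac{\lfloor L(h_0+\eta)\rfloor}{\ell},\qquad \Delta_0=\frac{\beta+(\rho_0/2+5\eta)k}{m+k},
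\]
and choose $c_1$ so that
\begin{equation}
\label{delta}
\delta\le\min\left\{\frac{\eta L}{\ell},\ \frac{\eta k}{m+k}\right\}.
\end{equation}

Few questions are dropped. A given question occurs in a given item with probability at most $D/N$. So the load of a cell is a sum of independent variables in $\{0,1,2\}$, with mean at most $5D^2L/(BJ)\le r/2$ and variance at most $r$. A question can be dropped only if the other items put at least $r-1$ questions in its cell. By Chebyshev's inequality, for large $k$,
\begin{equation}
\label{drop}
\Pr\{\mbox{a given question of a given item is dropped}\}\le\frac{r}{(r/2-1)^2}\le\eta .
\end{equation}

\subsection{Colorable graphs}

Call an item \emph{isolated} if its edge shares no vertex with the edge of another item of the block. An item fails to be isolated with probability at most $4DL/N$. The expected number of cells that receive a question of such an item is at most $8DL^2/N$. This is at most $\eta BJ$, because $B\le N/C_1$ and $C_1$ is large.

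Given the items, a random proof agrees with the answers of all isolated items with probability at least $\prod_{i\le L}n_i^{-1}$, where $n_i$ is the number of solutions of the $i$--th clause. For large $k$, and hence large $L$, this product exceeds $2^{-L(h_0+\eta/2)}$ with probability at least $1-\eta/2$. Draw a list of $2^{\ell R_0}$ independent random proofs. It contains an agreeing proof except with probability $\eta/2+\exp(-2^{\eta L/2-1})\le\eta$. Fix a list for which this failure probability is at most $\eta$.

The message is the index of an agreeing proof. The decoder reproduces every switch by $g$, and applies $\psi$ to its output. If the result is $\perp$, it estimates the target symbol by symbol. Otherwise it reads the addresses, looks up their answers in the indicated proof, removes $\ba$ from (\ref{payload}), and decodes the target by (T1).

Given the items and $(\tX,\tY)$, the result $\perp$ has probability at most $1/2+\eta$. It therefore contributes at most $(1/2+\eta)\rho_0k$ errors per cell. Otherwise the target is recovered exactly, unless the payload is decoded wrongly, the list has no agreeing proof, the cell holds an item that is not isolated, or the decoding in (T1) fails. Averaged over the cells, each of these four events has probability at most $\eta$. The expected distortion is thus at most $\Delta_0$.

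This encoder looks at the items. However, given the source block, the side information is independent of the items. So the encoder that sees only the block, and picks the index of least conditional expected distortion, does at least as well. This proves (a).

\subsection{Far graphs}

Let $G$ be far, and suppose that a code violates (b). We may take it to be deterministic. There are $S=\nu BJ$ cells and $T=\nu L$ items, and $rS/(20D^2)\le T\le rS/(10D^2)$. By (\ref{delta}), the message $U$ takes at most $2^K$ values, where
\[
K=T(h_0+2\eta)\le rS,
\]
and the expected total number of errors is at most
\begin{equation}
\label{total}
S\big[\beta+(\rho_0/2+6\eta)k\big].
\end{equation}
Generate $Y^0$ and $Y^1$ for every switch as in (S2). Let $\omega\in\{0,1\}^S$ be uniform and independent of everything else, and let it select the switch outputs. The side information then has its correct law. Call a cell \emph{open} if its bit is 1, and \emph{closed} otherwise. Let $\Gamma$ denote the questions of all items together with the cells they were sent to, and let $\bA$ denote all answers.

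\medskip
\noindent{\it Step 1: the targets of the open cells are reproduced almost exactly.}
For a fixed message $u$, let $V_u$ be the number of errors that $g$ makes on the switches, minus the number that the decoder makes there when given $u$. Condition on the payloads and the target outputs, and apply (S3) to the switches, which are then independent. This gives $E\,2^{V_u}\le p^{-S}$. By Jensen's inequality,
\begin{equation}
\label{gain}
E\,V_U\le\log E\sum_u2^{V_u}\le K+S\log\frac1p\le\eta kS,
\end{equation}
where the last step holds for large $k$ because $p$ depends only on $\eta$ and $W$.

Next fix $\omega$, and let $\calC$ be the set of closed cells. Let $O$ consist of $\Gamma$, $\bA$ and all variables of the open cells. It is independent of $(\tX_\calC,\tY_\calC)$. The decoder's output is a function of $(U,O,Y^0_\calC,\tY_\calC)$. Given the payloads, the $Y^0$ are independent of one another and of the items and targets. So (S2) yields
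\[
I(\tX_\calC;U,O,Y^0_\calC\,|\,\tY_\calC)\le K+S\le(r+1)S .
\]
The bits of $\tX_\calC$ are independent given $\tY_\calC$, so the sum of their individual conditional informations obeys the same bound. By the Pinsker and Cauchy--Schwarz inequalities, the expected number of errors on these bits is at least
\[
\rho_0k|\calC|-S\sqrt{k(r+1)}\ \ge\ \rho_0k|\calC|-2\eta kS .
\]
Now average over $\omega$, using $E|\calC|=S/2$, and combine with (\ref{total}) and (\ref{gain}). The expected number of errors on the targets of the open cells is at most $9\eta kS$. Hence
\begin{equation}
\label{bad}
E\,\#\{\mbox{open cells with at least }\delta_0k/2\mbox{ target errors}\}\le18\eta S/\delta_0 .
\end{equation}

\medskip
\noindent{\it Step 2: the side information can be rebuilt from the open questions and from data that reveal little.}
For each switch, form a table with one entry for every possible payload $w'$. The entry at the true payload is the true $Y^1$. Every other entry is drawn independently from the conditional law of $Y^1$ given the observed $Y^0$ and the payload $w'$, using a fixed default law where this is undefined. Given $Y^0$ and the true payload, all entries, including the true one, are independent with these conditional laws. The table is therefore independent of the payload given $Y^0$.

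For cell $j$, let
\[
Z_j=\big(\tY,\ H_1\tX,\ H_2\tX\oplus\ba,\ Y^0,\ \mbox{table}\big),
\]
and let $U^*=(U,Z_1,\ldots,Z_S)$. By (T3), the first three components of $Z_j$ carry at most $2\eta r$ bits about $(\Gamma,\bA)$. The last two depend on the first three and on $(\Gamma,\bA)$ only through the payload, so by (S2) they add at most one bit. The $Z_j$ are independent given $(\Gamma,\bA)$. Therefore, for large $k$,
\begin{equation}
\label{upper}
I(U^*;\Gamma,\bA)\le K+S(2\eta r+1)\le T\big(h_0+O(\eta)\big).
\end{equation}

Player 1 is given $U^*$, $\omega$, and the questions sent to the open cells, with their item numbers. From these it forms the payloads of the open cells and looks up their outputs $Y^1$ in the tables. It now has the entire side information, and runs the decoder. In each open cell it replaces the reproduced target by the nearest word with the correct $H_1$--syndrome, and solves for $\ba$. By (T2), the result is correct whenever there were fewer than $\delta_0k/2$ target errors.

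Player 2 does the same with $\omega$ replaced by its complement, using the questions sent to the closed cells. The complement is also uniform and independent of the source and the message, so (\ref{bad}) applies to it too. Every cell is handled by exactly one player. Let $e$ be the expected fraction of items for which the two answers are not both recovered. By (\ref{drop}) and (\ref{bad}),
\begin{equation}
\label{err}
e\le\frac{36\eta Sr}{\delta_0T}+2\eta=O(\eta).
\end{equation}
The recovered answers are functions of $(U^*,\Gamma,\omega)$, and $H(\bA|\Gamma,\omega)=Th_0$. Fano's inequality gives
\begin{equation}
\label{fano}
I(U^*;\bA\,|\,\Gamma,\omega)\ge T\big(h_0-h_2(e)-e\log18\big).
\end{equation}
The answers thus use up nearly all of the information allowed by (\ref{upper}).

\medskip
\noindent{\it Step 3: $U^*$ must also carry information about the questions.}
Call an item \emph{live} if its clause was sent to an open cell and its variable to a closed cell. Let $\Xi$ consist of $\omega$, the set of live items, and the part of $\Gamma$ that belongs to the other items. Let $\Gamma'$ be the remaining part of $\Gamma$.

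Fix an item $i$. Let $f(q)$ be the fraction of open cells in the bucket of $q$, in the block of this item, and put $\varphi(q,q')=f(q)(1-f(q'))$. Given $\omega$, the item is live with probability $\pi=E_\mu\varphi$, and
\[
E\pi\ge\frac14-\frac1{4J}\ge\frac18 .
\]
Given $\Xi$, the live items are independent. The questions of a live item $i$ have law $\mu_i=\mu\varphi/\pi$, and its two cells are chosen independently and uniformly among the open and the closed cells of the respective buckets. Using $x\ln(x/y)-x+y\le(x-y)^2/y$ with $y=1/4$, we get
\[
\pi D(\mu_i\|\mu)=E_\mu\Big[\varphi\log\frac\varphi\pi\Big]
\le\frac{E_\mu[\varphi\ln(4\varphi)-\varphi+\frac14]}{\ln2}\le6E_\mu(\varphi-\tfrac14)^2 .
\]
Now $|\varphi-\frac14|\le|f(q)-\frac12|+|f(q')-\frac12|$, and each $f(q)$ has variance $1/(4J)$. Consequently,
\begin{equation}
\label{tilt}
E\sum_{i\ \mathrm{live}}D(\mu_i\|\mu)\le\frac{6T}J\le6\eta T .
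\end{equation}

For a fixed $\Xi$, define a reference law $P^\circ$ for $\Gamma'$. Under $P^\circ$, the live questions are i.i.d.\ with law $\mu$, and their cells are chosen by the rule above, with a dummy symbol if no suitable cell exists. Fix $U^*$ as well. Then player 1 is a function of the live clauses and their cells, and player 2 is a function of the live variables and their cells. Extend both functions arbitrarily where they are undefined. Under $P^\circ$, the choice of cells is private randomness of each player. So Lemma \ref{game} applies to the $j$ live items. With $F$ the number of live items on which the game is lost, the variational formula for divergence gives
\[
D(P_{\Gamma'|\Xi,U^*}\|P^\circ)+\Lambda E[F|\Xi,U^*]\ \ge\ -\log E_{P^\circ}2^{-\Lambda F}\ \ge\ \sigma j .
\]
Take expectations. The first term becomes $I(U^*;\Gamma'|\Xi)$ plus the left side of (\ref{tilt}). An item whose answers are both recovered is won, so $EF\le eT$. Also $Ej\ge T/8$. Thus
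\begin{equation}
\label{quest}
I(U^*;\Gamma\,|\,\omega)\ge I(U^*;\Gamma'|\Xi)\ge T\Big(\frac\sigma8-6\eta-\Lambda e\Big).
\end{equation}

Since $\omega$ is independent of $(U^*,\Gamma,\bA)$, the left sides of (\ref{fano}) and (\ref{quest}) add up to $I(U^*;\Gamma,\bA)$. Comparing with (\ref{upper}) and using (\ref{err}), we obtain
\[
\frac\sigma8\le O(\eta)+h_2(O(\eta)).
\]
As $\sigma$ does not depend on $\eta$, this is false for small $\eta$. This proves (b), and with it Theorem \ref{reduction}. $\Box$

\section*{Appendix}
\begin{center}{\bf Construction of the Switches and the Targets}\end{center}

\noindent{\it Proof of Lemma \ref{switch}.}
Choose a rational $\xi\in(0,1/2)$ such that $2\xi W_1(y)\le(1-\xi)W_0(y)$ whenever $W_0(y)>0$. Put
\[
V_0=W_0,\qquad V_1=(1-\xi)W_0+\xi W_1,\qquad\bar V=\frac{V_0+V_1}2,\qquad
\imath(c,y)=\sum_{i=1}^m\log\frac{V_{c_i}(y_i)}{\bar V(y_i)} .
\]
Let $I_0$ be the mutual information of the channel $V$ with a uniform input. Let $\tau\in(0,1)$ be small, let $s_0$ be large, and let $m$ be the least even integer such that $s=\tau\sqrt m$ is at least $4b+s_0$. Both $\tau$ and $s_0$ will depend only on $\eta$ and $W$.

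Call $c\in\{0,1\}^m$ \emph{balanced} if it has $m/2$ ones. Given a balanced $c$, generate $X$ by putting zeros where $c_i=0$ and independent Bernoulli$(\xi)$ bits where $c_i=1$, conditioned on the weight of $X$ being within $s$ of $\xi m/2$. By the central limit theorem, the conditioning event has probability at least some $p=p(\tau)>0$.

Given $(c,X)$, the variable $\imath(c,Y)$ is a sum of independent bounded terms. Its mean is within $C's$ of $mI_0$, where $C'$ depends only on $W$. Its variance is of order $m$. Indeed, $V_1(y)/\bar V(y)$ is a strictly increasing function of $W_1(y)/W_0(y)\in[0,\infty]$. If this ratio were constant on the support of $W_0$ and on that of $W_1$, then, since the supports intersect, the two rows would be equal. Finally, both pairs $(c_i,X_i)=(1,0)$ and $(1,1)$ occur a linear number of times.

Put $\lambda=mI_0+(C'+1)s$. By the Berry--Esseen theorem, for small $\tau$ and then large $s_0$, uniformly in $(c,X)$,
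\begin{equation}
\Pr\{\imath(c,Y)\le\lambda\,|\,c,X\}\ge\tfrac12,\qquad
\Pr\{\imath(c,Y)>\lambda+3s\,|\,c,X\}\ge\tfrac12-\tfrac\eta2 .
\tag{A.1}
\end{equation}
Let $n_0$ be an integer between $2^{\lambda+s}$ and $2^{\lambda+s+1}$. For each payload $w$, draw $n_0$ independent uniformly random balanced words. To send $w$, choose one of its words uniformly and generate $X$ from it. This codebook can be drawn in time $2^{O(m)}$.

{\it Property (S1).} Let $\psi(y)$ be the unique payload that has a word $c$ with $\imath(c,y)>\lambda+3s$, and let it be $\perp$ if there is no such payload or more than one. A random balanced word $c'$ satisfies $E\,2^{\imath(c',y)}\le m+1$ for every possible output $y$. Let $e_w$ be the probability, when $w$ is sent, that a word of another payload passes the threshold. Averaging over codebooks,
\[
E\sum_we_w\le2^{2b}n_0(m+1)2^{-\lambda-3s}\le(m+1)2^{1-s}.
\]
Since $m=s^2/\tau^2$, this is arbitrarily small for large $s_0$. So, with probability at least $0.95$, all $e_w\le\eta/2$. Together with (A.1), this gives (S1).

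{\it Property (S2).} Given $(c,X)$, let $Y^0$ have the law $W^m(\cdot|X)$ conditioned on $\imath(c,\cdot)\le\lambda$. By (A.1), this law is at most $2W^m(\cdot|X)$. The difference between $2W^m(\cdot|X)$ and this law is therefore a probability distribution, from which we draw $Y^1$ independently. Then $Y^\omega$ has the required law.

The law $K(\cdot|c)$ of $Y^0$ given $c$ satisfies
\[
K(y|c)\le\frac2p\,1\{\imath(c,y)\le\lambda\}\prod_iV_{c_i}(y_i)\le\frac2p\,2^\lambda\,\bar V^m(y).
\]
Let $\bar K$ be its average over all balanced words, and let $K_w$ be its average over the words of $w$. Then
\[
E\|K_w-\bar K\|_1\le\sum_y\sqrt{\frac{E\,K(y|c)^2}{n_0}}
\le\sqrt{\frac{2^{1-s}}p}\sum_y\sqrt{\bar V^m(y)\bar K(y)}\le\sqrt{\frac{2^{1-s}}p}.
\]
Since $s\ge4b+s_0$, for large $s_0$ we have $\sum_w\|K_w-\bar K\|_1\le1$ with probability at least $0.95$. In that case $\sum_y\max_wK_w(y)\le2$. Every $K_w$ is then at most twice a single probability distribution, and so $I(w;Y^0)\le1$.

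{\it Property (S3).} Let $g$ act symbol by symbol, with $g(y)=0$ if $W_0(y)>0$ and $g(y)=1$ otherwise. The number $\beta$ depends only on the law of the weight of $X$, which is the same for all $c$. Without the conditioning on the weight, the $X_i$ are independent given $(c,Y)$, and by the choice of $\xi$ each differs from $g(Y_i)$ with probability at most $1/3$. A position with $\hat x_i=g(y_i)$ contributes a factor 1 to the expectation in (S3). Any other position contributes at most $\frac13\cdot2+\frac23\cdot\frac12=1$. Averaging over $c$ preserves the bound, and the conditioning multiplies probabilities by at most $1/p$. $\Box$

\medskip
\noindent{\it Proof of Lemma \ref{target}.}
Let $h$ be the conditional entropy of a fair input bit given its channel output. It is positive because the supports intersect. Take a uniformly random binary matrix $H$ with $k'=\lceil(h+\eta^3)k\rceil$ rows. Let $H_2$ consist of its last $5r$ rows and $H_1$ of the others. For small $\eta$, $H_1$ has at least $hk/2$ rows.

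Choose $\delta_0\in(0,1/2)$ with $h_2(\delta_0)=h/4$. By the union bound, (T2) fails with probability at most $2^{-hk/4}$. With probability tending to one, $\tX$ lies in a set, determined by $\tY$, of at most $2^{(h+\eta^3/2)k}$ words. Each other word has the same syndrome as $\tX$ with probability $2^{-k'}$. So the average decoding error tends to zero. Fix $H$ satisfying (T2) and having decoding error $o(1)$ as $k\to\infty$. This gives (T1).

By Fano's inequality, the conditional entropy of $H\tX$ given $\tY$ is at least $hk-o(k)$. The information in (T3) equals the conditional entropy of $(H_1\tX,H_2\tX\oplus\ba)$ given $\tY$, minus that of $H\tX$ given $\tY$. It is therefore at most $k'-hk+o(k)=\eta^3k+o(k)\le2\eta r$ for large $k$. $\Box$

\end{document}
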